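# Gossip Beats Round-Robin and Try-Once-Discard: Worst-Case $\mathcal L_2$-Gain Loss of Large-scale Systems with Many Neighbors under Fast Polling

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how much $\mathcal L_2$-gain performance is lost when each sub-controller of a linear large-scale system receives the state of only one of its $d$ neighbors every $\Delta$ time units. The loss is measured against a stabilizing controller with continuous communication and neighbor gains of order $1/d$. It is minimized over all causal distributed controllers and maximized over a uniformly bounded class of systems, whose outputs may involve inputs and neighbor states. For $d\Delta$ below a constant, the loss has order $d\Delta$ under try-once-discard, $\min\{d\Delta,\Delta^{1/3}\}$ under Round-Robin, and $\Delta\sqrt{d\log d}$ under gossip. For random protocols, the gain is taken in mean square for disturbances independent of the polls. A deterministic multirate protocol attains order $\Delta\sqrt d$, which is optimal among protocols based on local data, error magnitudes and randomization. The constants are independent of $d$ and of the number of subsystems.

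## I. Introduction

A distributed controller uses the states of neighboring subsystems. When bandwidth is scarce, a sub-controller can poll only one neighbor at a time, and a protocol decides which one. Round-Robin (RR) visits the neighbors cyclically. Try-once-discard (TOD) selects the neighbor whose stored value has the largest error. Gossip selects a neighbor at random.

Yu and Xiong gave sufficient conditions for distributed $\mathcal L_2$-gain control under RR [1] and under gossip [2]. In [1] they observed numerically that RR costs little performance, and they proposed as future work a comparison of controller design and $\mathcal L_2$-gain under the three protocols.

Protocols are usually analyzed through hybrid models [3]–[5] or time-delay models [1], [6]–[8]. In the standard architecture, the last value received from each neighbor is held until the next one arrives. This produces a delay of order $d\Delta$, where $d$ is the number of neighbors and $\Delta$ is the sampling period. Sufficient conditions for one architecture cannot rank the protocols, because a different controller might use the same packets better. Antunes and Hespanha [9], [10] obtained optimality results that account for the controller, but for a single link, where the decision is when to transmit rather than whom to poll.

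This paper carries out the comparison with the controller optimized for each protocol. Consider linear systems with uniformly bounded data and a uniformly stabilizing reference controller whose neighbor gains are of order $1/d$. Let packets carry the current state, and let $d\Delta$ be below a constant. The worst-case loss of $\mathcal L_2$-gain then has the following orders, each with matching upper and lower bounds.

| Protocol | Loss with the best controller |
|---|---|
| Try-once-discard | $d\Delta$ |
| Round-Robin, best polling orders | $\min\{d\Delta,\Delta^{1/3}\}$ |
| Gossip | $\Delta\sqrt{d\log d}$ |
| Best admissible protocol (Section II) | $\Delta\sqrt d$ |

Gains are in mean square, for disturbances independent of the random choices. The upper bounds apply to plants of the form studied in [1]. The lower bounds use an output containing the input and the neighbor states, which are absent from the output in [1].

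Thus, as $\Delta\to0$, no controller improves the order $d\Delta$ under RR or TOD, whereas gossip improves it by the factor $\sqrt{d/\log d}$. The reason is that gossip sometimes polls a neighbor again after a short gap. A hold gains almost nothing from such a packet. The difference of the two values, however, measures recent motion, and a suitable filter bank turns these differences into a prediction for the whole neighborhood.

Several ingredients have precedents. Repeated observation of the same units is classical in survey sampling [11], random sampling is known to avoid aliasing [12], and stored values reduce variance in stochastic optimization [13]. The optimal protocol combines the telescoping idea of multilevel Monte Carlo [14] with a form of the Kadison–Singer theorem [15], [16]. Related sparsification tools were used for actuator scheduling in [17].

**Notation:** The symbols $|\cdot|$, $\|\cdot\|$, $\|\cdot\|_*$ and $\|\cdot\|_2$ denote the Euclidean, spectral, nuclear and $\mathcal L_2[0,\infty)$ norms. For a random vector, $|a|_{\mathbb E}=(\mathbb E|a|^2)^{1/2}$. We write $a\lesssim b$ if $a$ is at most $b$ times a constant depending only on the number $M$ in Assumption 2. The relation $a\asymp b$ means $a\lesssim b\lesssim a$.

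## II. Problem Formulation

Consider $N$ subsystems with neighbor sets $\mathcal N_i$:

$$
\begin{aligned}
\dot x_i&=A_{ii}x_i+\sum_{j\in\mathcal N_i}A_{ij}x_j+B_iu_i+E_iw_i,\\
z_i&=C_{ii}x_i+\sum_{j\in\mathcal N_i}C_{ij}x_j+D_iu_i+F_iw_i .
\end{aligned}\tag{1}
$$

In compact form, $\dot x=Ax+Bu+Ew$ and $z=Cx+Du+Fw$. The model of [1] has $D_i=0$ and $C_{ij}=0$ for $j\ne i$.

The reference controller communicates continuously:

$$
u_i=K_{ii}x_i+\sum_{j\in\mathcal N_i}K_{ij}x_j .
$$

Write it as $u=(K_0+K)x$ with $K_0=\operatorname{diag}(K_{ii})$. Let $A_c=A+B(K_0+K)$, and let $\gamma_0$ be the resulting $\mathcal L_2$-gain from $w$ to $z$.

**Assumption 1.** Every set $\mathcal N_i$ has at most $d$ elements, and every subsystem belongs to at most $d$ such sets, where $d=2^r$ and $r\ge1$.

Each set is padded to exactly $d$ elements by dummy neighbors with zero state and zero gain. Polling a dummy means staying idle. Rounding a degree bound up to a power of two at most doubles it.

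**Assumption 2.** For a constant $M\ge1$, the matrices $A,B,C,D,E,F,K_0$ have norm at most $M$, and

$$
\|K_{ij}\|_*\le M/d\quad(j\in\mathcal N_i),\qquad \|e^{A_ct}\|\le Me^{-t/M}\quad(t\ge0).
$$

By the Cauchy–Schwarz inequality, $\|K\|\le M$. This remains true when any blocks of $K$ are replaced by zero.

Let $t_k=k\Delta$ and $x[k]=x(t_k)$ for $k\ge0$. Put $x[k]=0$ for $k<0$, and $\delta[k]=x[k]-x[k-1]$.

At instant $k\ge0$, sub-controller $i$ receives one packet, consisting of an index $j=j_i(k)\in\mathcal N_i$ and the value $x_j[k]$. Let $\hat x_{ij}[k]$ be the last value of $x_j$ that it has received up to instant $k$, or zero if there is none. All random choices are collected in a seed that is independent of the disturbance. Four classes of protocols are considered.

- **RR:** The sequence $j_i(\cdot)$ has period $d$ and visits every neighbor once per period. The orders are free and may depend on the seed.
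- **TOD:** The index $j_i(k)$ maximizes $|x_j[k]-\hat x_{ij}[k-1]|$. Ties are broken by fixed or random priorities.
- **Gossip (G):** The indices $j_i(k)$ are independent and uniform on $\mathcal N_i$.
- **Admissible protocols (All):** The index $j_i(k)$ is any function of the seed, the data already available to sub-controller $i$, and the magnitudes $|x_j[l]-\hat x_{ij}[l-1]|$ for $j\in\mathcal N_i$ and $l\le k$.

The last class contains the other three.

A sub-controller is any measurable causal map from its own state history, its packets and the seed to $u_i$, for which the closed loop is well posed. It may be nonlinear and time-varying, with unlimited memory. The gain $\gamma$ of a design is the least number for which both of the following hold, or infinity if there is none.

1. When $w=0$, the quantity $\mathbb E|x(t)|^2$ decays exponentially for every $x(0)$.
2. When $x(0)=0$, one has $\mathbb E\|z\|_2^2\le\gamma^2\|w\|_2^2$ for every deterministic $w\in\mathcal L_2[0,\infty)$.

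The objective is to determine, for each class $\mathsf P$, the loss

$$
\Lambda_{\mathsf P}(d,\Delta)=\sup\ \inf\ (\gamma-\gamma_0).
$$

The infimum is over protocols in $\mathsf P$ and all sub-controllers. The supremum is over all $N$, graphs, plants and reference controllers satisfying Assumptions 1 and 2 with the given $d$ and $M$.

Three lemmas will be used.

**Lemma 1** (Efron–Stein [18, Sec. 3.1]). Let $Z$ be a square-integrable vector function of independent variables $X_l$. For each $l$, let $Z_l$ be a square-integrable function of the variables other than $X_l$. Then
$$\mathbb E|Z-\mathbb EZ|^2\le\sum_l\mathbb E|Z-Z_l|^2 .$$

The inequality extends to countably many variables by martingale convergence.

**Lemma 2** ([16, Theorem 1.5]). Let finitely many positive semidefinite matrices satisfy $\sum_eT_e\preceq I$ and $\operatorname{tr}T_e\le\epsilon$. For any partition of the indices into pairs, there is a set $\mathcal J$ containing one index from each pair such that
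$$\Big\|\sum_{e\in\mathcal J}T_e-\frac12\sum_eT_e\Big\|\le2\sqrt\epsilon+\epsilon .$$
The complement of $\mathcal J$ satisfies the same bound.

**Lemma 3.** Let $\xi$ be a standard Gaussian vector, and let $Oh=0$ for a matrix $O$ and a vector $h\ne0$. For every vector $a$ and measurable $f$,
$$\mathbb E\big(f(O\xi)-a^\top\xi\big)^2\ge(a^\top h)^2/|h|^2 .$$

*Proof.* Condition on the component of $\xi$ orthogonal to $h$. This fixes $O\xi$ and leaves $a^\top\xi$ with the stated variance. ∎

## III. Distributed Networked Controller Design

All controllers in this section have the form

$$
u(t)=K_0x(t)+v[k],\qquad t\in[t_k,t_{k+1}),\tag{2}
$$

where $v_i[k]$ is computed from the packets of sub-controller $i$. Let $e[k]=v[k]-Kx[k]$. The designs will satisfy

$$
|e[k]|_{\mathbb E}\le\sum_{s\ge1}b(s)\,|\delta[k+1-s]|_{\mathbb E}+\beta\,|x[k]|_{\mathbb E},
\qquad \sum_{s\ge1}e^{s/(8d)}b(s)\le g,\tag{3}
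$$

with $b(s),\beta\ge0$ and $g\ge1$. A sequence $x[\cdot]$ is called *predictable* if each $x[k]$ is a square-integrable function of the polls made in the network before instant $k$.

**Theorem 1.** Under Assumptions 1 and 2, there is $\eta_0>0$, depending only on $M$, such that the following holds whenever $d\Delta\le1/4$ and $\eta:=g\Delta+\beta\le\eta_0$.

(i) If (3) holds along all closed-loop trajectories, then $\gamma-\gamma_0\lesssim\eta$.

(ii) Suppose that the polls do not depend on the state, and that $e[\cdot]$ is linear in $x[\cdot]$ for each realization of the polls. Suppose also that (3) holds with $\beta=0$ for all predictable sequences, and that

$$
\sum_k\mathbb E|e[k]|^2\le g_0^2\sum_k|\delta[k]|^2\tag{4}
$$

for all deterministic sequences, where $g_0\ge1$. Then $\gamma-\gamma_0\lesssim g_0\Delta$.

*Proof.* Put $\varepsilon(t)=e[k]+K(x[k]-x(t))$ on $[t_k,t_{k+1})$, so that
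$$\dot x=A_cx+B\varepsilon+Ew .$$
For $\alpha\in\{0,1/(2M)\}$ and a sampling time $T$, let
$$\|f\|_{(\alpha)}^2=\mathbb E\int_0^Te^{2\alpha t}|f|^2dt .$$
Induction using (3) shows that these norms are finite for the closed-loop signals.

We have $\delta[0]=x(0)$. For $k\ge0$ and $t\in[t_k,t_{k+1}]$, both $|\delta[k+1]|^2$ and $|x(t)-x[k]|^2$ are at most $\Delta\int_{t_k}^{t_{k+1}}|\dot x|^2dt$. Multiply (3) by $e^{\alpha t_k}$ and apply Young's convolution inequality. Since $\alpha\Delta\le1/(8d)$, this gives

$$
\|\varepsilon\|_{(\alpha)}\lesssim\eta\big(\|x\|_{(\alpha)}+\|\dot x\|_{(\alpha)}\big)+g\sqrt\Delta\,|x(0)| .\tag{5}
$$

Assumption 2 and variation of constants give

$$
\|x\|_{(\alpha)}+\|\dot x\|_{(\alpha)}\lesssim|x(0)|+\|\varepsilon\|_{(\alpha)}+\|w\|_{(\alpha)} .\tag{6}
$$

For small $\eta_0$, the feedback term in (5) and (6) can be absorbed, uniformly in $T$.

Take $w=0$ and $\alpha=1/(2M)$. Then $\|x\|_{(\alpha)}$ and $\|\dot x\|_{(\alpha)}$ are bounded by a multiple of $|x(0)|$. Integrating the derivative of $e^{2\alpha t}|x(t)|^2$ shows that $e^{2\alpha t}\mathbb E|x(t)|^2$ is bounded. This proves stability.

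Now take $x(0)=0$ and $\alpha=0$. Then $\|\varepsilon\|_{(0)}\lesssim\eta\|w\|_2$. Let $x^\circ,z^\circ$ be the response of the reference loop to $w$, and let $\tilde x=x-x^\circ$. Since $\dot{\tilde x}=A_c\tilde x+B\varepsilon$,

$$
\|\tilde x\|_{(0)}+\|\dot{\tilde x}\|_{(0)}+\|z-z^\circ\|_{(0)}\lesssim\|\varepsilon\|_{(0)} .\tag{7}
$$

Letting $T\to\infty$ proves (i).

In case (ii), linearity gives $\varepsilon=\varepsilon^\circ+\tilde\varepsilon$, where the two terms are generated by $x^\circ$ and $\tilde x$. The signal $x^\circ$ is deterministic, so (4) yields
$$\|\varepsilon^\circ\|_{(0)}\lesssim g_0\Delta\|\dot x^\circ\|_2\lesssim g_0\Delta\|w\|_2 .$$
The samples of $\tilde x$ are predictable. Hence (5) applies to $\tilde x$, and (7) gives $\|\tilde\varepsilon\|_{(0)}\lesssim\eta\|\varepsilon\|_{(0)}$. Absorbing this term and using (7) again proves (ii). ∎

### A. Gossip protocol

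Let $\rho=1-1/d$ and $q=\lceil\sqrt d\,\rceil$. For initialization, extend the polls to negative instants by independent fictitious draws, which return the value zero. Only the last fictitious poll of each neighbor has to be stored.

Suppose that sub-controller $i$ polls $j$ at instant $k$, and that its previous poll of $j$ occurred $a$ instants earlier. It updates $q+1$ filters, initially zero:

$$
\begin{aligned}
y_i^n[k]&=\rho^ny_i^n[k-1]+d(1-\rho^{n+1})\rho^{na}K_{ij}\big(x_j[k]-\hat x_{ij}[k-1]\big),\quad 0\le n\le q,\\
v_i[k]&=\sum_{n=0}^qy_i^n[k].
\end{aligned}\tag{8}
$$

The term $y_i^0=\sum_jK_{ij}\hat x_{ij}$ is the usual hold. The other filters compensate for its delay.

**Theorem 2.** Under Assumptions 1 and 2, let $d\Delta\le\tau_0$, where $\tau_0\in(0,1/4]$ is sufficiently small and depends only on $M$. Then the controller (2), (8) under gossip satisfies
$$\gamma-\gamma_0\lesssim\Delta\sqrt{d\log d}.$$

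*Proof.* We verify Theorem 1(ii) with $g\lesssim d$ and $g_0\lesssim\sqrt{d\log d}$.

*Step 1: Representation.* For $a\ge1$, define
$$\omega(a)=\sum_{n=0}^q(1-\rho^{n+1})\rho^{na}=\frac1d+c(a).$$
The function $c$ is nonnegative and decreasing. Since $1-\rho^{n+1}\le2n/d$ for $n\ge1$, we have $c(a)\le q(q+1)/d\le6$ and
$$c(a)\le\frac2d\sum_{n\ge1}ne^{-na/d}=\frac1{2d\sinh^2(a/(2d))}.$$
The inequality $\sinh(y/2)\ge(y/4)e^{y/4}$ now gives

$$
c(a)\le\min\{6,\ 8d\,a^{-2}e^{-a/(2d)}\}.\tag{9}
$$

Solving (8) yields

$$
v_i[k]=\sum_{j\in\mathcal N_i}dK_{ij}\sum_{(p,l)}\omega(k-p)\big(x_j[l]-x_j[p]\big),\tag{10}
$$

where $p<l\le k$ range over consecutive instants at which $i$ polls $j$.

Fix $i$ and $k$. For $s\ge1$, let $\chi_{js}$ indicate that $j$ is polled at one of the instants $k+1-s,\dots,k$. Let $k-a_{js}$ be the last instant before $k+1-s$ at which $j$ is polled. Expanding (10) into increments gives

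$$
e_i[k]=\sum_{s\ge1}e_{is},\qquad
e_{is}=\sum_{j\in\mathcal N_i}\big(\chi_{js}\,d\,\omega(a_{js})-1\big)K_{ij}\delta_j[k+1-s].\tag{11}
$$

*Step 2: Predictable sequences.* Condition on all polls before $k+1-s$. This fixes $\delta_j:=\delta_j[k+1-s]$ and the numbers $a_{js}$, which are distinct and at least $s$. Conditionally,
$$\mathbb E(1-\chi_{js})=\rho^s,\qquad\mathbb E\chi_{js}\le s/d,\qquad\mathbb E\chi_{js}\chi_{j's}\le(s/d)^2\quad(j\ne j').$$
The scalar coefficient in (11) equals $\chi_{js}\,d\,c(a_{js})-(1-\chi_{js})$. Treating these two parts separately by the Cauchy–Schwarz inequality, we obtain the conditional bound

$$
\mathbb E|e_{is}|^2\lesssim\Big(\frac sd\,c(s)^2+\frac{s^2}{d^2}\sum_{a\ge s}c(a)^2+\frac{\rho^s}d\Big)\sum_{j\in\mathcal N_i}|\delta_j|^2 .
$$

By (9), $c(s)^2\le48d\,s^{-2}e^{-s/(2d)}$ and $\sum_{a\ge s}c(a)^2\lesssim d^2s^{-3}e^{-s/d}$. The factor in parentheses is therefore $\lesssim(1/s+1/d)e^{-s/(2d)}$.

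Take expectations, sum over $i$ using Assumption 1, and apply Minkowski's inequality in $s$. This proves (3) with
$$\beta=0,\qquad b(s)\lesssim\big(1+\sqrt{d/s}\big)e^{-s/(4d)},\qquad g\lesssim d .$$

*Step 3: Mean for deterministic sequences.* The variables $\chi_{js}$ and $a_{js}$ are independent, and $\mathbb P(a_{js}=s+m)=\rho^m/d$ for $m\ge0$. Thus

$$
\mathbb E\big[\chi_{js}\,d\,\omega(a_{js})\big]=(1-\rho^s)\sum_{n=0}^q\rho^{ns}=1-\rho^{(q+1)s}.
$$

Consequently $\mathbb Ee[k]=-\sum_{s\ge1}\rho^{(q+1)s}K\delta[k+1-s]$. Since $\sum_{s\ge1}\rho^{(q+1)s}\le d/(q+1)\le\sqrt d$, Young's inequality gives

$$
\sum_k|\mathbb Ee[k]|^2\le M^2d\sum_k|\delta[k]|^2 .\tag{12}
$$

*Step 4: Variance for deterministic sequences.* Define the maximal function
$$m_j[k]=\sup_{s\ge1}\frac1s\sum_{l=k+1-s}^k|\delta_j[l]| .$$
Apply Lemma 1 to $Z=v_i[k]$. For $l\le k$, let $Z_l$ be the value of (10) with the poll at $l$ deleted. Condition on $j_i(l)=j$, and let $p<l$ be the preceding poll of $j$. There are two cases.

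**Case 1:** The next poll of $j$ occurs at some $l'\le k$. With $s=k-l$, this has probability at most $s/d$, and
$$Z-Z_l=dK_{ij}\big(c(s)-c(k-p)\big)\big(x_j[l']-x_j[l]\big).$$
Its norm is at most $Ms\,c(s)\,m_j[k]$.

**Case 2:** There is no such poll. With $a=k-p$,
$$Z-Z_l=dK_{ij}\,\omega(a)\big(x_j[l]-x_j[p]\big),$$
whose norm is at most $Ma\,\omega(a)\,m_j[k]$. For given $a$ and $l$, this event has probability $\rho^{a-1}/d$. For given $a$, there are $a$ possible values of $l$.

Adding the two cases gives

$$
\mathbb E|Z-\mathbb EZ|^2\le\frac{M^2}d\sum_{j\in\mathcal N_i}m_j[k]^2\ \sum_{a\ge1}\frac{a^3}d\big(c(a)^2+\rho^{a-1}\omega(a)^2\big).
$$

By (9), the sum over $a$ is
$$\lesssim d\sum_{a\ge1}\frac{e^{-a/d}}a+d^{-3}\sum_{a\ge1}a^3\rho^{a-1}\lesssim d\log d .$$
Sum over $i$ and $k$, using the Hardy–Littlewood maximal inequality $\sum_km_j[k]^2\lesssim\sum_k|\delta_j[k]|^2$. Together with (12), this proves (4) with $g_0^2\lesssim d\log d$. ∎

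**Remark 1.** Controller (8) needs no shared randomness and no plant model beyond the reference gains. Step 2 handles the dependence of the state on earlier polls that feedback creates. The sharper estimates of Steps 3 and 4 are applied only to the reference trajectory.

### B. Deterministic protocols

Let $\pi_i(0),\dots,\pi_i(d-1)$ be an ordering of $\mathcal N_i$, extended periodically to all integers. Let $S_p$ be the matrix whose $i$th block row has the single block $dK_{i,\pi_i(p)}$, in block column $\pi_i(p)$. The average of $S_p$ over one period is $K$. The next statement follows by iterating Lemma 2, in the manner of the binary selectors of [16].

**Proposition 1.** Under Assumptions 1 and 2, the orders can be chosen so that every finite interval $\mathcal I$ of integers satisfies

$$
\Big\|\sum_{p\in\mathcal I}(S_p-K)\Big\|\lesssim\sqrt{|\mathcal I|}.\tag{13}
$$

In particular, $\|S_p\|\lesssim1$.

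*Proof.* Take a singular value decomposition $dK_{ij}/M=\sum_m\sigma_ma_mb_m^\top$. In the direct sum of the input and state spaces, let $f_m$ have $a_m$ in input block $i$, $b_m$ in state block $j$, and zeros elsewhere. Put $T_{ij}=\sum_m\sigma_mf_mf_m^\top$, with $T_{ij}=0$ for dummies.

Then $\operatorname{tr}T_{ij}\le2$, and $T_{ij}$ is at most twice the orthogonal projector onto these two blocks. Hence $\sum T_{ij}\preceq2dI$.

Call a set of links $(i,j)$ an *$n$-set* if it contains exactly $n$ links for each $i$. Its *mean* is $\mu=n^{-1}\sum T_{ij}$, summed over the set. Suppose that $n$ is even and $\|\mu\|\le\lambda^2$. Pair the links of each $i$, and apply Lemma 2 to the matrices $T_{ij}/(n\lambda^2)$. This splits the set into two $(n/2)$-sets whose means $\mu'$ satisfy

$$
\|\mu'-\mu\|\le4\lambda\sqrt{2/n}+4/n,\qquad\|\mu'\|\le\big(\lambda+\sqrt{8/n}\big)^2 .
$$

Start from the set of all links, with $\lambda=\sqrt2$, and halve repeatedly. Throughout,
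$$\lambda\le\sqrt2+\sum_{m\ge1}\sqrt{8/2^m}<9 .$$
Summing a geometric series shows that the mean of each resulting $n$-set differs from the initial mean by $\lesssim n^{-1/2}$.

Number the final $1$-sets from left to right in the splitting tree. They define the orders. The upper right block of $M\mu$ is the average of $S_p$ over the corresponding dyadic interval, so (13) holds for dyadic intervals.

For a general interval, first remove the complete periods, which contribute zero. The remainder is a disjoint union of dyadic intervals, at most two of each length. This proves (13). ∎

The **multirate protocol** uses these orders at several rates. Let $R=\lfloor r/3\rfloor$. For each level $\nu=0,\dots,R$, put
$$n_\nu=8^{-\nu}d,\qquad P_\nu=2^{\nu+2}n_\nu .$$
Level $\nu$ owns the instants $k\equiv2^\nu\pmod{2^{\nu+1}}$. Different levels own disjoint sets of instants.

Each frame $[mP_\nu,(m+1)P_\nu)$, $m\in\mathbb Z$, contains $2n_\nu$ instants of level $\nu$, denoted $k_0<\dots<k_{2n_\nu-1}$. For $0\le p<n_\nu$, sub-controller $i$ polls $\pi_i(p)$ at $k_{2p}$. If $\nu<R$, it also polls $\pi_i(p\bmod n_{\nu+1})$ at $k_{2p+1}$. Packets at all remaining instants are ignored. The schedule has period $4d$.

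The weights of level $\nu$ are
$$W_{2p}=S_p/n_\nu,\qquad W_{2p+1}=-S_{p\bmod n_{\nu+1}}/n_\nu,$$
except that $W_{2p+1}=0$ when $\nu=R$. The controller is

$$
v[k]=\sum_{\nu=0}^Rv^\nu[k],\qquad v^\nu[k]=\sum_{p=0}^{2n_\nu-1}W_p\,x[k_p],\tag{14}
$$

where level $\nu$ uses the frame preceding the one that contains $k$. The $i$th block of (14) involves only packets received by sub-controller $i$.

**Theorem 3.** Under Assumptions 1 and 2, let $d\Delta\le\tau_0$, with $\tau_0$ reduced if necessary.

(i) The multirate protocol with (2), (14) satisfies $\gamma-\gamma_0\lesssim\Delta\sqrt d$.

(ii) Some RR protocol and controller satisfy $\gamma-\gamma_0\lesssim\min\{d\Delta,\Delta^{1/3}\}$.

(iii) Under TOD, the hold $v_i=\sum_jK_{ij}\hat x_{ij}$ satisfies $\gamma-\gamma_0\lesssim d\Delta$.

*Proof.* In each case we verify (3) and apply Theorem 1(i).

(i) Let $K^{(\nu)}=n_\nu^{-1}\sum_{p=0}^{n_\nu-1}S_p$ and $K^{(R+1)}=0$. The weights of level $\nu$ sum to $K^{(\nu)}-K^{(\nu+1)}$, and these differences sum to $K^{(0)}=K$.

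Every initial partial sum of the weights has norm $\lesssim n_\nu^{-1/2}$. For $\nu=R$, this follows from $n_R\le4$. For $\nu<R$, write
$$n_\nu(W_{2p}+W_{2p+1})=(S_p-K)-(S_{p\bmod n_{\nu+1}}-K).$$
A partial sum of these terms consists of at most nine interval sums, to which (13) applies. One unpaired weight contributes $\lesssim1/n_\nu$.

The error of level $\nu$ is
$$v^\nu[k]-\big(K^{(\nu)}-K^{(\nu+1)}\big)x[k]=-\sum_{l=k_0+1}^k\Big(\sum_{p:\,k_p<l}W_p\Big)\delta[l],$$
where $k-k_0<2P_\nu\le8d$. Thus (3) holds with $\beta=0$ and
$$g\lesssim\sum_\nu P_\nu n_\nu^{-1/2}=4\sqrt d\sum_\nu2^{-\nu/2}\lesssim\sqrt d .$$

(ii) With the hold, every stored value is less than $d$ instants old. The coefficient of each increment in $e[k]$ is $-K$ with some blocks replaced by zero. Hence $\beta=0$ and $g\lesssim d$.

If $d>\Delta^{-2/3}$, use instead the orders of Proposition 1, with
$$n=\lceil\Delta^{-2/3}\rceil\le d,\qquad v[k]=\frac1n\sum_{p=k-n+1}^kS_px[p].$$
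Then
$$e[k]=\frac1n\sum_p(S_p-K)x[k]-\frac1n\sum_pS_p\big(x[k]-x[p]\big).$$
By (13), $\beta\lesssim n^{-1/2}$ and $g\lesssim n$. Therefore $\eta\lesssim\Delta^{1/3}$.

(iii) We use the standard TOD contraction [3]. Let $Q[k]^2=\sum_i\sum_{j\in\mathcal N_i}|x_j[k]-\hat x_{ij}[k]|^2$. Each sub-controller resets the largest of $d$ errors, so
$$Q[k]\le\sqrt\rho\,\big(Q[k-1]+\sqrt d\,|\delta[k]|\big).$$
Also $|e[k]|\le MQ[k]/\sqrt d$. Thus (3) holds with $b(s)=M\rho^{s/2}$, $\beta=0$ and $g\lesssim d$. ∎

**Remark 2.** The orders are computed off-line. For rational matrices, the splitting of Lemma 2 can be found in polynomial time with a different constant. It suffices to apply the signing algorithm of [19] to the matrices $\operatorname{diag}(T_e,T_{e'})$ formed from the pairs.

## IV. Example and Comparison of Protocols

One example shows that all four upper bounds have the right order.

**Example 1.** On any undirected $d$-regular bipartite graph, consider the scalar subsystems

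$$
\dot x_i=-x_i+w_i,\qquad z_i=u_i-\bar x_i,\qquad\bar x_i=\frac1d\sum_{j\in\mathcal N_i}x_j .\tag{15}
$$

Each input must follow the average of the neighboring states. The reference gains $K_{ii}=0$ and $K_{ij}=1/d$ give $\gamma_0=0$. Assumption 2 holds for every $M\ge1$.

**Theorem 4.** Let $d=2^r\ge2$ and $d\Delta\le1/4$. For system (15), all sub-controllers satisfy the following bounds, with absolute constants.

(i) Under every admissible protocol, $\gamma\gtrsim\Delta\sqrt d$.

(ii) Under TOD, $\gamma\gtrsim d\Delta$.

(iii) Under every RR protocol, $\gamma\gtrsim\min\{d\Delta,\Delta^{1/3}\}$.

(iv) Under gossip, $\gamma\gtrsim\Delta\sqrt{d\log d}$.

*Proof.* Call the two sides of the graph sources and receivers. They have equal size. Only sources will be disturbed, so the state of each receiver remains zero.

Use the time variable $\theta=t/\Delta$, with a prime denoting its derivative. We prescribe random source trajectories on $[0,H]$, where $H\le1/\Delta$. They will be independent of the seed and satisfy $x_j(0)=0$ and $\mathbb Ex_j'(\theta)^2\lesssim1$.

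These trajectories are generated by $w_j=\dot x_j+x_j$, with $w_j=0$ after the horizon. Since $H\Delta\le1$,
$$\mathbb E\|w_j\|_2^2\le4\,\mathbb E\int_0^{H\Delta}\dot x_j^2\,dt\lesssim H/\Delta .$$
Averaging the gain inequality over the trajectories gives

$$
\gamma^2\gtrsim\Delta^2\min_{\text{receivers }i}\frac1H\int_0^H\mathcal R_i(\theta)\,d\theta,
\qquad\mathcal R_i(\theta)=\mathbb E\big(u_i(\theta)-\bar x_i(\theta)\big)^2 .\tag{16}
$$

Fix a receiver $i$.

*(i) Admissible protocols.* Take $H=d/2$ and $x_j(\theta)=\sigma_j\theta$, with independent uniform signs $\sigma_j$. The error magnitudes are determined by the polling history. Given the seed and the packets, the signs of the unpolled neighbors therefore remain independent and uniform.

At least $d/2$ neighbors are unpolled at any time $\theta<H$. Hence $\mathcal R_i(\theta)\ge\theta^2/(2d)$, and (16) proves (i).

*(ii) Try-once-discard.* Take $H=d/4$. Independently declare each source large or small, with equal probabilities. Put $x_j=\theta$ for large sources and $x_j=\sigma\theta/2$ for small ones, where $\sigma$ is one independent uniform sign.

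With probability at least $1/2$, the receiver has at least $d/4$ neighbors of each kind. This follows from Chebyshev's inequality for $d\ge8$, and by inspection for $d=2,4$.

On this event, at each instant $1\le k<H$ some large neighbor still has stored value zero, and hence error $k$. By induction, all small neighbors have error $k/2$ and are not polled. The packet at instant zero has value zero. Thus the packets do not depend on $\sigma$.

The coefficient of $\sigma$ in $\bar x_i(\theta)$ is at least $\theta/8$. Hence $\mathcal R_i(\theta)\ge\theta^2/128$, and (16) proves (ii).

*(iii) Round-Robin.* We hide a periodic common motion behind individual offsets. Let $n$ be the largest power of two not exceeding $\min\{d,\Delta^{-2/3}\}$, and take $H=1/\Delta$.

For $0\le b<d/n$, let $\phi_b$ be the $d$-periodic function equal to $\sin(2\pi\theta/n)$ on $[bn,(b+1)n]$ and zero on the rest of $[0,d]$. With independent standard Gaussian variables $\xi_j,\zeta_b$, put
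$$x_j(\theta)=\theta\Big(\xi_j+n\Delta\sum_b\zeta_b\phi_b(\theta)\Big).$$
Then $\mathbb Ex_j'(\theta)^2\le1+(1+2\pi)^2$.

Condition on the seed, and choose $b$ so that $\theta\bmod d\in[bn,(b+1)n)$. Consider the direction $h$ that increases $\zeta_b$ by one and decreases $\xi_{j_i(k)}$ by $n\Delta\phi_b(k)$ for $0\le k<d$. By periodicity, it changes no packet of receiver $i$. Moreover,
$$|h|^2\le1+n^3\Delta^2\le2 .$$
Since $\sum_{k=0}^{d-1}\phi_b(k)=0$, it changes $\bar x_i(\theta)$ by $\theta n\Delta\phi_b(\theta)$. Lemma 3 gives
$$\mathcal R_i(\theta)\ge\tfrac12(\theta n\Delta)^2\sin^2(2\pi\theta/n).$$
Because $H\ge4n$, the average of the right side over $[0,H]$ is $\gtrsim n^2$. Thus $\gamma\gtrsim n\Delta$, which proves (iii).

*(iv) Gossip.* For bounded $d$ the claim follows from (i), so let $d$ exceed a sufficiently large absolute constant. Take $H=d$ and $L=2^{\lfloor3r/5\rfloor}$. Let $\mathcal G$ be the set of powers of two in $[\sqrt d,L/2]$. Its cardinality satisfies $J\asymp\log d$.

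*Step 1: Trajectories.* For $n\in\mathcal G$, let $\phi_{n,b}$ equal $|\sin(\pi\theta/n)|$ on $[bn,(b+1)n]$ and zero elsewhere. Divide time into cells $[mL,(m+1)L)$. Let $Y_j$ be continuous, with $Y_j(0)=0$ and slope $\xi_{j,m}$ on cell $m$. Put
$$x_j(\theta)=Y_j(\theta)+\sqrt d\sum_{n\in\mathcal G}\sum_{b=0}^{d/n-1}\zeta_{n,b}\phi_{n,b}(\theta),$$
where all $\xi_{j,m}$ and $\zeta_{n,b}$ are independent standard Gaussian variables. Then
$$\mathbb Ex_j'(\theta)^2\le1+\pi^2d\sum_{n\in\mathcal G}n^{-2}\lesssim1 .$$

Let $\Theta$ be the union of the second halves of the cells in $[d/2,d)$. Fix $\theta\in\Theta$, let $\theta_0$ be the start of its cell, and define the function
$$\phi=\sum_{n\in\mathcal G}\phi_{n,\lfloor\theta/n\rfloor}.$$
It vanishes outside $[\theta_0+L/2,\theta_0+L]$, takes values in $[0,J]$, and has Lipschitz constant at most $2\pi/\sqrt d$.

On the integers, a bump of width $n$ has $\ell_2$ norm at most $\sqrt n$. Its difference at lag $m$ has $\ell_2$ norm at most $\min\{2\sqrt n,\pi m/\sqrt n\}$. Summing over the dyadic widths gives

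$$
\sum_k\phi(k)^2\lesssim L,\qquad\sum_k\big(\phi(k+m)-\phi(k)\big)^2\lesssim m\quad(m\ge1).\tag{17}
$$

*Step 2: Hiding $\phi$ from the receiver.* Let $\mathcal A$ be the event that receiver $i$ polls no neighbor three or more times in $[\theta_0-L,\theta]$. Its complement has probability at most $(2L)^3/d^2\le1/4$.

On $\mathcal A$, we construct for each neighbor $j$ a continuous function $\psi_j$ that is affine on each cell, vanishes at zero, and agrees with $\phi$ at every poll of $j$ up to time $\theta$. It is constant after the current cell. Its *cost* is the sum of its squared slopes over the cells.

**Case 1:** The neighbor is not polled in $[\theta_0,\theta]$. Take $\psi_j=0$.

**Case 2:** It is polled once there, at $k$. If $\phi(k)=0$, take $\psi_j=0$. Otherwise $k-\theta_0\ge L/2$.

Let $\mu_j\le\theta_0/L$ be the number of consecutive cells immediately before the current one that contain no poll of $j$. Let $\psi_j$ vanish up to $\theta_0-\mu_jL$ and then follow the straight line through $(k,\phi(k))$. The cost is at most
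$$\frac{4\phi(k)^2}{(\mu_j+1)L^2}.$$
The variable $\mu_j$ is independent of the poll at $k$, and each of its values below $\theta_0/L$ has probability at most $L/d$. Since $\theta_0\ge d/2$, it follows that $\mathbb E(\mu_j+1)^{-1}\lesssim(L/d)\log d$. By (17), the expected total cost of this case is $\lesssim(\log d)/d$.

**Case 3:** It is polled twice there, at $k<k'$. Then it is not polled in the preceding cell. On the current cell, take the line through $(k,\phi(k))$ and $(k',\phi(k'))$, with slope $\kappa$. Join this line to zero across the preceding cell, and put $\psi_j=0$ earlier.

The cost is at most $3\kappa^2+2\phi(k)^2/L^2$. Two given instants select the same neighbor with probability $1/d$. By (17), the expected total cost of this case is
$$\lesssim\frac1d\sum_{m=1}^L\Big(\frac m{m^2}+\frac L{L^2}\Big)\lesssim\frac{\log d}d .$$

At most $L$ of the functions $\psi_j$ are nonzero, and each satisfies $|\psi_j(\theta)|\le2J+2\pi L/\sqrt d$. Since $L\le d^{3/5}$, we have $d^{-1}\sum_j|\psi_j(\theta)|\le1$ for large $d$.

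*Step 3: Estimation error.* Let $h$ increase each $\zeta_{n,\lfloor\theta/n\rfloor}$ by $d^{-1/2}$ and decrease each $\xi_{j,m}$ by the slope of $\psi_j$ on cell $m$. This changes $x_j$ by $\phi-\psi_j$. It therefore changes no packet of receiver $i$ up to time $\theta$, and it increases $\bar x_i(\theta)$ by at least $\phi(\theta)-1$.

The number $|h|^2$ equals $J/d$ plus the total cost. By Markov's inequality, with probability at least $1/2$ both $\mathcal A$ and $|h|^2\lesssim(\log d)/d$ hold. Conditioning on the seed and applying Lemma 3 gives
$$\mathcal R_i(\theta)\gtrsim\frac d{\log d}\Big(\sum_{n\in\mathcal G}|\sin(\pi\theta/n)|-1\Big)_+^2,\qquad\theta\in\Theta .$$
The set $\Theta$ has measure $d/4$, and the sum has average $2J/\pi$ on it. Jensen's inequality and (16) yield $\gamma^2\gtrsim\Delta^2d\log d$. ∎

Theorems 2–4 together give the main result.

**Theorem 5.** For every $M\ge1$ there is $\tau_0>0$ such that, for all $d=2^r\ge2$ and $0<\Delta\le\tau_0/d$,

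$$
\begin{aligned}
\Lambda_{\rm TOD}(d,\Delta)&\asymp d\Delta, &\qquad
\Lambda_{\rm RR}(d,\Delta)&\asymp\min\{d\Delta,\Delta^{1/3}\},\\
\Lambda_{\rm G}(d,\Delta)&\asymp\Delta\sqrt{d\log d}, &
\Lambda_{\rm All}(d,\Delta)&\asymp\Delta\sqrt d .
\end{aligned}
$$

**Remark 3.** The ratio $\Lambda_{\rm RR}/\Lambda_{\rm G}$ has order $\sqrt{d/\log d}$ when $d\le\Delta^{-2/3}$. It is $\gtrsim d^{1/6}/\sqrt{\log d}$ throughout the range of Theorem 5. The same mean-square criterion is used for every protocol, and the lower bounds allow random RR orders and randomized controllers.

**Remark 4.** Changing the protocol alone does not give the improvement. In Example 1, use the hold $u_i=d^{-1}\sum_j\hat x_{ij}$ and put $x_j=\theta$ at every source. Under any protocol, $u_i\le\theta/2$ for $\theta<d/2$. Thus (16) gives $\gamma\gtrsim d\Delta$.

**Remark 5.** Theorem 5 compares worst cases over a class, and a particular plant may rank the protocols differently. The lower bounds are not claimed for the subclass with $D_i=0$ and purely local outputs, or for packets carrying more than the current state. The gossip rate is not claimed for disturbances that react to the random polls. The multirate design is deterministic and needs no such restriction.

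## V. Conclusions

For uniformly bounded linear systems with normalized neighbor gains and small $d\Delta$, the worst-case $\mathcal L_2$-gain loss has been determined up to constants under try-once-discard, Round-Robin, gossip and the best admissible protocol. With optimized controllers and many neighbors, gossip outperforms the two standard deterministic protocols in mean square, and it is within a factor of order $\sqrt{\log d}$ of the optimum. A periodic multirate protocol attains the optimal order. The sharp constants, and the loss of gossip against disturbances that observe the polls, remain open.
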